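# Hardness of multiclass linear classification under known i.i.d. score noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial logistic regression learns weights $w_1^*,\dots,w_k^*\in\mathbb R^d$ from labels $y=\arg\max_i\{\langle w_i^*,x\rangle+\xi_i\}$, where the $\xi_i$ are independent Gumbel variables. We study the model in which the Gumbel density is replaced by an arbitrary known density. For every such density the Bayes classifier is linear, and $\tilde O(dk/\varepsilon^2)$ examples suffice to reach excess error $\varepsilon$. We show that the problem can nevertheless be intractable. Assuming that sparse noisy parities are pseudorandom, there is a single density on $[0,1]$ for which no algorithm, proper or improper, learns in time $\mathrm{poly}(d,k,1/\varepsilon)$. The hard instances have $O(\log^2 d)$ classes. We also identify the quantity responsible. If $T$ is the height of the density times the length of its support, a linear program learns from $\mathrm{poly}(d,k,1/\varepsilon)\cdot T^2$ examples, with no margin or norm condition. Under the same assumption, no efficient learner can replace $T^2$ by $T^{o(1)}$.

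## 1 Introduction

We consider multiclass linear classification with noisy scores. Let $X$ have an arbitrary distribution on $\mathbb R^d$, and let
$$Y=\arg\max_{1\le i\le k}\ \{\langle w_i^*,X\rangle+\xi_i\},\tag{1.1}$$
where $\xi_1,\dots,\xi_k$ are independent of each other and of $X$, and share a density $f$. The learner knows $f$ but not the matrix $W^*$ with rows $w_i^*$. From independent copies of $(X,Y)$, it must find a classifier whose error is within $\varepsilon$ of the Bayes error.

This is the linear random utility model with i.i.d. errors (Thurstone, 1927; McFadden, 1974; Manski, 1975). There are good reasons to expect it to be easy. The noise involves no adversary and treats all classes alike. The Bayes classifier is $\arg\max_i\langle w_i^*,x\rangle$, so empirical risk minimization succeeds with $\tilde O(dk/\varepsilon^2)$ examples. When $f$ has a finite mean, $W^*$ even minimizes the expectation of a known convex loss. However, existing guarantees for this loss are polynomial in the size of the weights and the steepness of the noise distribution. To our knowledge, it has been open whether (1.1) can be learned in time $\mathrm{poly}(d,k,1/\varepsilon)$ for every $f$.

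**Main contributions.** We give a negative answer under the standard hardness assumption for sparse noisy parities.

- There is one density on $[0,1]$ for which (1.1) has no polynomial-time learner (Theorem 3.9).
- The dynamic range $T$ of the noise governs efficient learning. A linear program needs $\tilde O(T^2dk^5/\varepsilon^4)$ examples, whatever the weights and covariates (Theorem 3.3). No efficient learner succeeds with $(dk/\varepsilon)^{O(1)}T^{o(1)}$ examples (Theorem 3.7).
- For statistical query algorithms, the corresponding lower bound is unconditional (Corollary 3.8).

The difficulty is that (1.1) always leaks information about $W^*$. Raising a score raises the probability of that class, which creates correlations between labels and features. We build a network of pairwise contests between classes in which these correlations cancel up to an exponentially small remainder. What survives is a combination of high-degree parities. We then realize the whole network with one noise law shared by all classes.

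**Related works.** Manski (1975) used the fact that class probabilities in (1.1) are ordered like the scores to define the maximum score estimator. Maximizing the score is NP-hard on worst-case data, but this says nothing about data drawn from the model. Shi, Shum and Song (2018) give a consistent convex estimator for multinomial choice. Kalai and Sastry (2009), Kakade et al. (2011) and Agarwal et al. (2014) give efficient algorithms for monotone links, with bounds polynomial in norms and Lipschitz constants. The loss in our linear program is the perturbed Fenchel–Young loss of Berthet et al. (2020). Our addition there is only the norm-free analysis.

Halfspaces with random classification noise are learnable without a margin (Blum et al., 1998). The closest published lower bound is due to Diakonikolas, Ma, Ren and Tzamos (2025). They prove statistical query hardness for multiclass linear classification when labels pass through a specially chosen confusion matrix, which treats classes asymmetrically. Hardness is also known under Massart noise, where an adversary sets the noise rate at each point (Chen et al., 2020; Diakonikolas and Kane, 2022; Diakonikolas et al., 2022). Neither freedom is available in (1.1).

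From the Massart lower bounds we borrow the idea of a label bias that has a simple sign pattern but equals a constant plus a high-degree function. Our encoding of parity constraints as lifted examples follows Daniely (2016). The network resembles an equilibrium stress on a spider web in rigidity theory (Connelly, 1982).

## 2 Example models

### 2.1 Logit and probit

Gumbel noise gives the softmax model, and Gaussian noise gives the independent probit model. Both densities are log-concave. By Prékopa's theorem the likelihood is then log-concave in $W$.

### 2.2 Contaminated scores

Suppose each score usually receives a small perturbation and occasionally a very large one. Then $f$ is a mixture of densities on different scales. In the binary case, a limit of such mixtures is random label flipping. The likelihood is no longer log-concave. Our hard densities are mixtures with many scales and locations.

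### 2.3 Perturbed maximizers

Adding noise before an $\arg\max$ is a common way to make it differentiable. For integrable noise, set
$$\Phi(z)=\mathbb E\max_i(z_i+\xi_i).$$
This function is convex, and $\nabla\Phi(z)$ is the vector of class probabilities at scores $z$. Hence $W^*$ minimizes the convex risk $\mathbb E[\Phi(WX)-\langle w_Y,X\rangle]$. All our hard densities are compactly supported, so this remains true for them.

## 3 Main results

### 3.1 Definitions and conditions

A learner *succeeds* if, for every $W^*$, it outputs with probability at least $2/3$ a classifier with excess error at most $\varepsilon$. In our lower bounds, the learner and its output may be arbitrary polynomial-size circuits. The learner may depend on $f$ and on the law of $X$.

We will use Manski's ordering property:
$$z_i\ge z_j\quad\Longrightarrow\quad \mathbb P(i\text{ wins at scores }z)\ge \mathbb P(j\text{ wins at scores }z).\tag{3.1}$$
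It holds because exchanging $\xi_i$ and $\xi_j$ turns a win for $j$ into a win for $i$.

**Definition 3.1.** The *dynamic range* $T(f)$ is $\|f\|_\infty$ times the length of the smallest interval containing the support of $f$. It is invariant under shifting and rescaling the noise.

Fix a secret $s\in\{\pm1\}^N$. A *noisy $r$-parity sample* with bias $\theta$ is a pair $(I,\ e\prod_{i\in I}s_i)$. Here $I$ is a uniform $r$-subset of $[N]$, and $e$ is an independent sign with mean $\theta$. A *null sample* has an independent uniform sign as its second entry.

**Assumption 3.2.** For every integer $b$ there are an odd $r\ge3$ and a rational $\theta\in(0,1)$ with the following property. For all large $N$, any given polynomial-size circuit family has advantage at most $1/2$ in distinguishing $N^b$ noisy $r$-parity samples with a uniform secret from $N^b$ null samples.

This is a weak form of the sparse LPN, or noisy XOR, assumption (Feige, 2002; Alekhnovich, 2003). The usual conjecture asserts hardness whenever $b<r/2$. Sum-of-squares lower bounds support it (Kothari et al., 2017).

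### 3.2 Learning with bounded dynamic range

Given examples $(x_l,y_l)$ for $l\le n$, draw independent variables $\xi'_{l,i}$ from $f$ and solve
$$\widehat W\in\arg\min_W\ \sum_{l=1}^n\Big[\max_i\{\langle w_i,x_l\rangle+\xi'_{l,i}\}-\langle w_{y_l},x_l\rangle\Big].\tag{3.2}$$
This is a linear program whose objective is bounded below. It can be solved in time polynomial in the length of its input.

**Theorem 3.3.** There is an absolute constant $C$ such that the following holds for every $W^*$ and every law of $X$. If
$$n\ge C\,T(f)^2k^4\,\frac{dk\log k+\log(1/\delta)}{\varepsilon^4},$$
then with probability at least $1-\delta$ the classifier $\arg\max_i\langle\widehat w_i,x\rangle$ has excess error at most $\varepsilon$.

*Proof.* See §4.1.

### 3.3 Cancelling monotone signals

Fix an odd $r\ge 3$. Put $m=r+1$ and $\Omega=\{\pm1\}^m$, and define
$$\varphi_j(t)=\prod_{l\ne j}t_l,\qquad \mathcal H=\operatorname{span}\{1,\varphi_1,\dots,\varphi_m\}.$$
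Since $m$ is even, the map $t\mapsto(\varphi_1(t),\dots,\varphi_m(t))=(\prod_lt_l)\,t$ is a bijection of $\Omega$ that fixes the all-ones vector $\mathbf 1$. In particular, the $\varphi_j$ separate the points of $\Omega$.

Our scores will be *integer quadratics*, meaning polynomials in $t$ of degree at most two with integer coefficients. We want the class probabilities to lie almost in $\mathcal H$, because such labels can be simulated from noisy parities.

Say that $g,g':\Omega\to\mathbb R$ have the *same order* if $g(t)-g(t')$ and $g'(t)-g'(t')$ have the same sign in $\{-1,0,1\}$ for all $t,t'$. The first lemma shows that, modulo $\mathcal H$, an increasing function of one score can equal a slightly different score.

**Lemma 3.4.** There are a map $\iota:\Omega\to\mathbb Z^2$ whose coordinates are injective as a pair and are integer quadratics, and a number $\delta_0>0$, with the following property. For all unit vectors $u,u'\in\mathbb R^2$ with $\|u-u'\|_2\le\delta_0$, some function in $\langle u',\iota\rangle+\mathcal H$ has the same order as $\langle u,\iota\rangle$.

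*Proof.* See §4.2.

This small amount of freedom can be compounded.

**Lemma 3.5.** There are $C_0\ge1$ and $\gamma\in(0,1)$, depending only on $m$, such that for every $L\ge1$ there exist:

- a loopless directed graph whose vertex and edge counts lie in $[L,C_0L]$, with a vertex $o$ that has no incoming edge;
- integer quadratics $\zeta_v$, one per vertex, with $\zeta_o=0$ and coefficients at most $C_02^L$ in absolute value;
- functions $g_e:\Omega\to[-1,1]$, one per edge.

They have the following properties.

(a) For each edge $e=(v,v')$, the function $g_e$ has the same order as $D_e:=\zeta_{v'}-\zeta_v$.

(b) At each vertex $v$, the net inflow $\sum_{e\text{ into }v}g_e-\sum_{e\text{ out of }v}g_e$ is within $C_0\gamma^L$ of $\mathcal H$ in supremum norm.

(c) Some edge $e_0$ leaving $o$ satisfies $|g_{e_0}(t)-g_{e_0}(t')|\ge1/C_0$ for all $t\ne t'$.

*Proof.* See §4.3.

### 3.4 Realization by i.i.d. noise

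Given scores $z_1(t),\dots,z_k(t)$ and a density $f$, let $p(t)\in\mathbb R^k$ be the vector of class probabilities. For uniform $t\in\Omega$, put $\hat p_0=\mathbb E\,p(t)$ and $\hat p_j=\mathbb E[p(t)\varphi_j(t)]$.

Given an integer $Z$ and masses $\pi_1,\dots,\pi_Z\ge0$, call $f$ *admissible* if it gives mass $\pi_l$ to each bin $[l,l+1)$, gives all remaining mass to $(-\infty,0]$, and is at most $1/Z$ there. Its shape inside the bins is arbitrary.

**Proposition 3.6.** Fix $r$ and $\theta$. There are $c,C>0$ such that for every large $L$ one can choose:

- integer quadratics $z_1,\dots,z_k$, with $L\le k\le CL^2$ and coefficients at most $2^{CL}$ in absolute value;
- an integer $Z\le2^{CL}$ and masses $\pi_1,\dots,\pi_Z$ with total $\sigma=\theta/(4mk^2)$.

For these choices, every admissible density satisfies:

(a) $\big\|p(t)-\hat p_0-\sum_{j=1}^m\hat p_j\varphi_j(t)\big\|_1\le2^{-cL}$ for every $t$;

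(b) $\hat p_0\pm(m/\theta)\hat p_j$ are probability vectors for $j=1,\dots,m$;

(c) $\mathbb E\max_ip_i(t)\ge\|\hat p_0\|_\infty+L^{-10}$.

*Proof.* See §4.4.

Parts (a) and (b) let us simulate the labels. Part (c) says that the Bayes classifier beats every constant classifier.

### 3.5 Computational lower bounds

**Theorem 3.7.** Suppose Assumption 3.2 holds. For every integer $a\ge1$ there are a constant $C$ and a sequence of models (1.1), with $d\to\infty$, such that
$$X\in\{-1,0,1\}^d,\qquad k\le C\log^2d,\qquad T(f)\le d^C,$$
and no polynomial-size learner succeeds on them with $d^a$ examples and $\varepsilon=(\log d)^{-11}$.

*Proof.* See §4.5.

Apply the theorem with $a+2$ in place of $a$. It follows that for every $a$ there is $c>0$ such that $(dk/\varepsilon)^aT^c$ examples do not suffice, even with running time polynomial in $d$, $k$, $1/\varepsilon$ and $T$. So the polynomial dependence on $T$ in Theorem 3.3 is necessary for efficient learners, although inefficient learners need no dependence on $T$.

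A statistical query is a function $Q(x,y)\in[-1,1]$. An oracle answers it with $\mathbb EQ(X,Y)$ up to an additive tolerance.

**Corollary 3.8.** Without any assumption, for every integer $a\ge1$ there is a sequence of models with the parameters of Theorem 3.7 on which no algorithm succeeds using $d^a$ statistical queries of tolerance $d^{-a}$.

*Proof.* See §4.6.

In these two results the density changes with $d$. It need not.

**Theorem 3.9.** There is a probability density $f_*$ on $[0,1]$ such that, under Assumption 3.2, no algorithm learns (1.1) with noise density $f_*$ in time $\mathrm{poly}(d,k,1/\varepsilon)$. This holds even for covariates in $\{-1,0,1\}^d$.

*Proof.* See §4.7.

These lower bounds also apply to estimating the class probabilities in expected $\ell_1$ distance, because a plug-in classifier has excess error at most that distance. Our hard densities are specially constructed. We make no hardness claim for familiar densities, or for a fixed number of classes.

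## 4 Proofs

### 4.1 Proof of Theorem 3.3

After shifting and rescaling, assume that $f\le1$ and that $f$ is supported on $[0,T]$. For $z\in\mathbb R^k$, define the clipped vector $\tilde z_i=\max\{z_i,\ \max_jz_j-T\}$. Let
$$\mathcal L(z;y,\xi')=\max_i(z_i+\xi'_i)-z_y.$$
Clipping does not change the maximum in this expression. Therefore
$$0\le \mathcal L(\tilde z;y,\xi')\le\min\{2T,\ \mathcal L(z;y,\xi')\}.$$
At the true scores $z^*=W^*X$, the winner satisfies $z^*_Y\ge\max_jz^*_j-T$. So clipping leaves the loss of $W^*$ unchanged. It follows that the empirical clipped loss of $\widehat W$ is at most that of $W^*$.

Whether the clipped loss on one example exceeds a given threshold is determined by the signs of $k(k+1)$ affine functions of $W\in\mathbb R^{dk}$. Counting sign patterns of affine functions shows that the clipped losses have pseudo-dimension $O(dk\log k)$. For a class with values in $[0,2T]$ and pseudo-dimension $P$, all empirical means are within $O(T\sqrt{(P+\log(1/\delta))/n})$ of their expectations with probability $1-\delta$ (Anthony and Bartlett, 1999).

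Let $\Delta$ denote this deviation bound, and let $z=\widehat WX$. Since $\nabla\Phi(z^*)$ is the conditional law of $Y$,
$$\mathbb E\big[\Phi(\tilde z)-\Phi(z^*)-\langle\nabla\Phi(z^*),\tilde z-z^*\rangle\big]\le2\Delta.\tag{4.1}$$

Under a common noise vector, the winners at two score vectors $z',z''$ differ only if some pair of classes changes order. Each $\xi_i-\xi_j$ has density at most one, so this event has probability at most $k^2\|z'-z''\|_\infty$. Thus $\nabla\Phi$ is $2k^2$-Lipschitz in Euclidean norm.

For a convex function with $\Lambda$-Lipschitz gradient, the Bregman divergence is at least $1/(2\Lambda)$ times the squared difference of the gradients. So (4.1) gives
$$\mathbb E\|\nabla\Phi(\tilde z)-\nabla\Phi(z^*)\|_2^2\le8k^2\Delta .$$
By (3.1), the predicted class maximizes $\nabla\Phi(\tilde z)$. Its excess error is therefore at most
$$2\,\mathbb E\|\nabla\Phi(\tilde z)-\nabla\Phi(z^*)\|_\infty\le 2k\sqrt{8\Delta}\le\varepsilon.\qquad\blacksquare$$

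### 4.2 Proof of Lemma 3.4

Let $V(t)=(t,tt^\top)$. We claim that the vectors $V(t)-V(t')$ arising from different unordered pairs $\{t,t'\}$ are not parallel.

Let $K$ be the nonempty set of coordinates on which $t$ and $t'$ differ. The linear part of $V(t)-V(t')$ equals $2t_i$ for $i\in K$ and vanishes elsewhere. So two parallel difference vectors agree up to sign, and we can make them equal by reordering one pair. The linear part determines $K$ and the restriction of $t$ to $K$. For $i\in K$ and $j\notin K$, the $(i,j)$ entry is $2t_it_j$, which determines $t_j$. Hence the two pairs coincide.

Take $\iota=AV$ for an integer matrix $A$ with two rows. For any two different pairs, the determinant of their projected differences is a nonzero polynomial in $A$. Choose $A$ outside the zero sets of these finitely many polynomials. The differences $\iota(t)-\iota(t')$ are then nonzero and pairwise nonparallel.

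By compactness of the circle, there is $c_0>0$ such that each unit vector $u$ satisfies $|\langle u,\iota(t)-\iota(t')\rangle|<c_0$ for at most one unordered pair. Let $D$ be the diameter of $\iota(\Omega)$, and put $\delta_0=c_0/(4D)$.

Given $u$ and $u'$, let $\{t_0,t_0'\}$ minimize $|\langle u,\iota(t)-\iota(t')\rangle|$. Choose $j$ with $\varphi_j(t_0)\ne\varphi_j(t_0')$. Set $g=\langle u',\iota\rangle+\alpha\varphi_j$, where $\alpha$ is determined by
$$g(t_0)-g(t_0')=\langle u,\iota(t_0)-\iota(t_0')\rangle .$$
Then $|\alpha|\le\delta_0D/2$. For every other pair, $g(t)-g(t')$ is within $2\delta_0D<c_0$ of $\langle u,\iota(t)-\iota(t')\rangle$, and so has the same sign. ∎

### 4.3 Proof of Lemma 3.5

For $j\in\mathbb Z/h\mathbb Z$, let $\omega_j$ be the unit vector at angle $2\pi j/h$. Choose $h\ge5$ so large that the unit vectors along $2\omega_{j\pm1}-\omega_j$ are within $\delta_0/2$ of $\omega_j$. With $\gamma=\cos(2\pi/h)\in(0,1)$, we have
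$$\sum_j\omega_j=0,\qquad \omega_{j-1}+\omega_{j+1}=2\gamma\,\omega_j.\tag{4.2}$$

Approximate the $\omega_j$ by rational vectors and clear a common denominator. This gives $\nu_j\in\mathbb Z^2$ such that the unit vectors along $\nu_j$ and $2\nu_{j\pm1}-\nu_j$ are within $\delta_0$ of $\omega_j$. By avoiding finitely many lines, we also make $\langle\nu_0,\iota\rangle$ injective.

The vertices are $o$ and the pairs $(\rho,j)$ with $0\le\rho\le L$. Set $\zeta_{(\rho,j)}=2^\rho\langle\nu_j,\iota\rangle$. There are two kinds of edges:
$$\begin{array}{ll}
o\to(0,j), & g_e\in 2\langle\omega_j,\iota\rangle+\mathcal H,\\[2pt]
(\rho,j)\to(\rho+1,j\pm1)\quad(\rho<L), & g_e\in\gamma^\rho\langle\omega_j,\iota\rangle+\mathcal H.
\end{array}$$
Lemma 3.4 supplies such functions with the same order as $D_e$, which proves (a). The edge directions do not depend on $\rho$. So we apply the lemma only $3h$ times and multiply the results by $2$ or by $\gamma^\rho$.

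Modulo $\mathcal H$, the net inflow at a vertex is $\langle\eta,\iota\rangle$ for a vector $\eta$ that we compute from (4.2):

- At $o$, we have $\eta=-2\sum_j\omega_j=0$.
- At $(0,j)$, we have $\eta=2\omega_j-2\omega_j=0$.
- At $(\rho,j)$ with $0<\rho<L$, we have $\eta=\gamma^{\rho-1}(\omega_{j-1}+\omega_{j+1})-2\gamma^\rho\omega_j=0$.
- At $(L,j)$, we have $\eta=2\gamma^L\omega_j$.

This proves (b). Divide all the $g_e$ by a common constant so that they take values in $[-1,1]$. For $e_0=(o,(0,0))$, the function $g_{e_0}$ is injective and does not depend on $L$. This proves (c). ∎

### 4.4 Proof of Proposition 3.6

Take the graph of Lemma 3.5 and number its edges $1,\dots,M$. We place the noise in widely separated clusters. The intercepts will ensure that two vertices can compete closely only when they are the endpoints of an edge. Constants in this proof depend only on $r$ and $\theta$.

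**Scores.** Put $R=\lceil2048\,C_0mM\rceil$. Number the vertices $0,1,2,\dots$, starting with $o$, and give vertex number $i$ the offset $\beta=2^i-1$. Ordered pairs of distinct vertices then have distinct offset differences. Let $B$ be the largest offset, and let $S$ be a sufficiently large constant integer multiple of $2^L$.

Each vertex $v\ne o$ owns $R_v=R$ classes, all with score
$$8m\,\zeta_v(t)-S\beta_v .$$
The vertex $o$ owns $R_o=2$ classes, called $+$ and $-$, with scores $\pm\ell(t)$, where
$$\ell(t)=m-1-\sum_jt_j .$$
We have $1\le|\ell|\le2m-1$, and $\ell$ is negative only at $\mathbf 1$. The function
$$\ell^*(t)=m-1-\sum_j\varphi_j(t)\ \in\mathcal H$$
has the same two properties. All other scores are below $-|\ell(t)|$. The number of classes is $k=\Theta(L^2)$.

**Clusters and levels.** Put $\sigma=\theta/(4mk^2)$ and $q=\sigma/(5M)$. Each edge $e=(v,v')$ has a *tail cluster* and a *head cluster*, each of mass $q$. Their addresses are, respectively,
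$$A_e=5Be,\qquad A_e'=A_e-\beta_v+\beta_{v'} .$$
One further *padding cluster* has mass $3Mq$ and address $5B(M+1)$. These masses add up to $\sigma$.

A cluster with address $A$ consists of unit bins within distance $O(2^L)$ of $SA$, where the implied constant does not depend on $S$. The tail cluster of $e$ is the single bin $[SA_e,SA_e+1)$. We specify the other bins below. Distinct bins will always start at least $4m$ apart.

Call a class *active* if its noise lies in a cluster. If it belongs to $v$ and its cluster has address $A$, its *level* is the positive integer $A-\beta_v$. By the choice of $S$, its noisy score is at distance less than $S/2$ from $S$ times its level. An inactive class has noisy score below $S/2$. So if any class is active, the winner lies on the highest occupied level.

Levels arising from the two clusters of $e$ lie in $[A_e-2B,A_e+B]$. They cannot coincide with levels from another edge or from the padding cluster. Within edge $e=(v,v')$, the equation $A_e-\beta_u=A'_e-\beta_{u'}$ forces $(u,u')=(v,v')$.

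Hence each edge has exactly one *shared level*. Its tail reaches that level through the tail cluster, and its head reaches it through the head cluster. Every other level belongs to one vertex and one cluster.

**Head clusters.** Let $F$ be the distribution function under construction. For $e=(v,v')$, let $\alpha_e$ be the noise mass below the tail cluster. Let $P_e$ be the probability that every class outside $v$ and $v'$ is inactive or below the shared level. Put
$$c_e=P_e\big[(\alpha_e+q)^{R_v}-\alpha_e^{R_v}\big].$$
These numbers depend only on the cluster masses and addresses, which are already fixed. Since $k\sigma\le1/2$, we have $P_e\ge1/2$ and $\alpha_e^{R_v}\ge1/2$. Therefore $c_e\ge q/2$. If $v=o$, we also have $c_e\le2q$.

Across the head cluster, $F^R$ increases through a known interval of length at least $Rq/2$. Let $\mu_e$ be its midpoint, and define
$$\kappa=\frac{Rq^2}{16},\qquad x_e(t)=SA'_e-8mD_e(t),\qquad G_e(t)=\mu_e-\frac{\kappa\,g_e(t)}{c_e}.$$
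Then $|G_e-\mu_e|\le Rq/8$. By Lemma 3.5(a), $G_e$ has the same order as $x_e$.

Start a bin at $\min_tx_e(t)-4m$ and at each point $x_e(t)+4m$. For $e\neq e_0$, choose their masses so that
$$F^R=G_e(t)\quad\text{on }[x_e(t)-2m,\ x_e(t)+2m],\qquad t\in\Omega.\tag{4.3}$$
This is possible because the prescribed values are correctly ordered and lie in the available interval.

The edge $e_0$ will also control the difference between the classes $+$ and $-$. Write $\alpha=\alpha_{e_0}$, and set
$$\lambda=4Mq^2,\qquad \Psi(t)=q^2\sum_{e\text{ out of }o}P_eG_e(t),\qquad
J(t)=\frac{\lambda|\ell^*(t)|-3Mq^2-\Psi(t)}{2P_{e_0}\,q\,\alpha(\alpha+q)} .$$
Since $0\le\Psi\le Mq^2$, we have $0\le J\le32mMq$. For $e_0$, start an additional bin at each point $x=x_{e_0}(t)$, and replace (4.3) by
$$F^R=\begin{cases}G^-(t):=G_{e_0}(t)-(\alpha+q)J(t)&\text{on }[x-2m,\ x],\\ G^+(t):=G_{e_0}(t)+\alpha J(t)&\text{on }[x+1,\ x+2m].\end{cases}\tag{4.4}$$
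By Lemma 3.5(c), the values of $G_{e_0}$ are separated by at least $Rq/(32C_0)\ge2\max J$. Also $\max J\le Rq/8$. So these values are again correctly ordered and lie in the available interval.

**Padding.** Consider a cluster whose level for $o$ is not shared. Define its *collision weight* to be the sum of its squared bin masses, multiplied by the probability that all classes outside $o$ are inactive or below that level. The second factor lies in $[1/2,1]$ and depends only on the cluster masses and addresses.

The collision weights of the clusters constructed so far total at most $2Mq^2$. Give the padding cluster $9M$ bins, spaced $4m$ apart. As its mass is redistributed among them, the sum of squared masses takes every value in $[Mq^2,9M^2q^2]$. We can therefore arrange that
$$\text{the sum of all collision weights is exactly }3Mq^2.\tag{4.5}$$

This determines the masses $\pi_l$. Choose $Z\le2^{CL}$ larger than all bin positions and larger than $2k^2\gamma^{-L}\max_{i,t}|z_i(t)|$.

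**Probabilities of vertices.** Fix an admissible $f$. Write $p=p^{\rm in}+p^{\rm ac}$, where $p^{\rm in}$ counts the outcomes in which all classes are inactive.

In those outcomes the largest noise wins, unless two noise values are within $2\max_{i,t}|z_i(t)|$ of each other. Since $f\le1/Z$ on $(-\infty,0]$, this exception has probability at most $\gamma^L$. Thus every coordinate of $p^{\rm in}(t)$ is within $\gamma^L$ of $(1-\sigma)^k/k$.

For $p^{\rm ac}$, split according to the highest occupied level, whose distribution does not depend on $t$. An unshared level contributes a constant to the winning probability of its vertex.

On the shared level of $e=(v,v')$, the tail wins exactly when three conditions hold:

1. The largest noise among its classes lies in the tail cluster.
2. All classes outside $v$ and $v'$ are inactive or lower.
3. All $R$ classes of $v'$ have smaller noisy scores than the best class of $v$.

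The first two conditions together have probability $c_e$. The third asks that $R$ independent noise values lie below a point within $2m$ of $x_e(t)$. For $e\ne e_0$, (4.3) shows that the tail wins on this level with probability $c_eG_e(t)$.

For $e_0$, call the class with score $|\ell(t)|$ *better* and the class with score $-|\ell(t)|$ *worse*. When both lie in the same bin, the better one prevails. By (4.4), their probabilities of winning on this level are, respectively,
$$P_{e_0}\,q(\alpha+q)\,G^+(t)\qquad\text{and}\qquad P_{e_0}\,q\alpha\,G^-(t).\tag{4.6}$$
The terms in $J$ cancel in the sum, which is again $c_{e_0}G_{e_0}(t)$.

So every edge contributes a constant minus $\kappa g_e$ to its tail, and hence a constant plus $\kappa g_e$ to its head. By Lemma 3.5(b), the total of $p^{\rm ac}$ over the classes of any vertex is within $C_0\gamma^L$ of $\mathcal H$. For $v\ne o$, the $R$ classes share this total equally by symmetry.

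**The two leading classes.** We now compute $p^{\rm ac}$ of the better class minus $p^{\rm ac}$ of the worse class.

If the two classes lie in different bins, the higher bin prevails, because $2|\ell|+1<4m$. On an unshared level their contributions therefore cancel by symmetry, except when they occupy the same bin. That exception contributes the collision weight.

The shared level of an edge $e\ne e_0$ leaving $o$ contributes $P_eq^2G_e(t)$. By (4.6), the shared level of $e_0$ contributes
$$P_{e_0}q^2G_{e_0}(t)+2P_{e_0}q\,\alpha(\alpha+q)J(t).$$
By (4.5) and the definition of $J$, the total is $\lambda|\ell^*(t)|$. Since $\ell$ and $\ell^*$ have the same sign,
$$p^{\rm ac}_+(t)-p^{\rm ac}_-(t)=\lambda\,\ell^*(t)\ \in\mathcal H.\tag{4.7}$$

**Conclusion.** Every coordinate of $p$ is now within $O(\gamma^L)$ of $\mathcal H$. The functions $1,\varphi_1,\dots,\varphi_m$ are orthonormal, and projection onto their span increases supremum norms by a factor of at most $m+1$. So the left side of (a) is $O(k\gamma^L)$, which is at most $2^{-cL}$ for large $L$.

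Each class wins whenever it is the only active one. Hence every coordinate of $\hat p_0$ is at least $\sigma/2$. The vector $p^{\rm ac}$ depends on $t$ only through outcomes with at least two active classes, and these have probability at most $k^2\sigma^2/2$. Thus, for $j\ge1$ and large $L$,
$$\|\hat p_j\|_\infty\le k^2\sigma^2/2+2\gamma^L\le k^2\sigma^2=\frac{\theta\sigma}{4m}.$$
The coordinates of $\hat p_j$ sum to zero, so (b) follows.

By (4.7), for large $L$ we have $p_--p_+\ge\lambda/2$ at $\mathbf 1$, and $p_+-p_-\ge\lambda/2$ elsewhere. By (3.1), every remaining class has probability at most $\min(p_+,p_-)$. So each fixed class falls short of the maximum by at least $\lambda/2$ at some point of $\Omega$. The gap in (c) is therefore at least $2^{-m}\lambda/2=\Theta(L^{-9})$. ∎

### 4.5 Proof of Theorem 3.7

**The models.** Put $b=3a+1$, and take $r$ and $\theta$ from Assumption 3.2. For large $L$, apply Proposition 3.6 and set $N=\lfloor2^{cL/(b+1)}\rfloor$.

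Draw distinct indices $i_1,\dots,i_m\in[N]$ and signs $\tau_1,\dots,\tau_m$ uniformly. With $\mathbf e_i$ the standard basis vectors of $\mathbb R^N$, let
$$\bar X=(1,\tau_1\mathbf e_{i_1},\dots,\tau_m\mathbf e_{i_m}),\qquad X=\bar X\otimes\bar X .$$
Then $d=(mN+1)^2\le N^3$ and $L=\Theta(\log d)$.

For a secret $s$, set $t_j=\tau_js_{i_j}$. The vector $t$ is uniform on $\Omega$ and is a linear function of $\bar X$. So every score $z_i(t)$ is a linear function of $X$, which defines $W^*(s)$.

Take the admissible density that is constant on $[-Z,0]$ and on each bin, and zero elsewhere. It has $T(f)\le2Z+1\le d^{O(1)}$. The rest of the proof applies to every admissible density and to any infinite set of values of $L$.

**Simulation.** Given a parity sample $(I,y)$, choose $j\in[m]$ uniformly. Place the elements of $I$ in random order in the positions other than $j$. Choose $i_j$ uniformly outside $I$, and choose the signs uniformly. The resulting $X$ has the required law and is independent of $j$. Put $y'=y\prod_{l\ne j}\tau_l$, and draw the label from
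$$\hat p_0+(m/\theta)\,y'\,\hat p_j .$$
This is a probability vector by Proposition 3.6(b). The distinguishing circuit stores these vectors to precision $2^{-N}$, which has a negligible effect.

For a null sample, the label has law $\hat p_0$ and is independent of $X$.

For a noisy parity sample, $\mathbb E[y'\mid X,j]=\theta\varphi_j(t)$. The conditional law of the label is then $\hat p_0+\sum_j\hat p_j\varphi_j(t)$. By Proposition 3.6(a), $N^b$ simulated examples are within total variation distance $N^b2^{-cL}\le1/N$ of genuine examples from $W^*(s)$.

**The distinguisher.** Run the supposed learner on $d^a$ simulated examples, and measure its accuracy on $N$ further ones. This uses at most $N^b$ samples. Accept if the measured accuracy is at least $\|\hat p_0\|_\infty+\varepsilon$.

In the null case, every classifier has accuracy at most $\|\hat p_0\|_\infty$. By Hoeffding's inequality, we accept with probability $o(1)$.

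In the parity case, $L^{-10}\ge3\varepsilon$ for large $L$. By Proposition 3.6(c), a successful output has accuracy at least $\|\hat p_0\|_\infty+2\varepsilon$. We accept with probability at least $2/3-o(1)$. This contradicts Assumption 3.2. ∎

### 4.6 Proof of Corollary 3.8

Use the models of §4.5 with $\theta=1/2$ and an odd $r>9a$. The null law has $Y\sim\hat p_0$ independent of $X$.

For a query $Q$, put $Q_j(x)=\sum_i(\hat p_j)_i\,Q(x,i)$. Then $|Q_j|\le\|\hat p_j\|_1\le1$. Up to an error of $2^{-cL}\le d^{-a}/2$, the expectations of $Q$ under $W^*(s)$ and under the null law differ by
$$\sum_{j=1}^m\mathbb E[Q_j(X)\varphi_j(t)].$$
Each summand is a homogeneous multilinear polynomial of degree $r$ in $s$, with coefficients at most $1/\binom Nr$ in absolute value. Its second moment for uniform $s$ is thus at most $1/\binom Nr$. By Chebyshev's inequality, the null expectation is a valid answer except with probability $4m^2d^{2a}/\binom Nr$.

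Run the algorithm with null answers. Its queries and its output are then independent of $s$. Add one more query that measures the accuracy of the output. Since $d^{3a}\le N^{9a}$, a union bound shows that all the null answers are valid with probability $1-o(1)$. On this event the output has accuracy at most $\|\hat p_0\|_\infty+d^{-a}$, so it fails by Proposition 3.6(c). Averaging gives a secret on which the algorithm fails with probability $1-o(1)$. ∎

### 4.7 Proof of Theorem 3.9

List the pairs $(r,\theta)$, with $r\ge3$ odd and $\theta\in(0,1)$ rational, so that each pair occurs infinitely often. We build $f_*$ in stages.

Before stage $i$ there is a reserved interval $I_i$ with reserved mass $w_i>0$. To the left of $I_i$, the density is already defined, is bounded, and has mass $1-w_i$. To the right of $I_i$ it is zero. Initially $I_1=[0,1]$ and $w_1=1$.

At stage $i$, apply Proposition 3.6 to the $i$th pair, with $L_i\ge i$ so large that $\sigma_i\le w_i/2$. Spread the mass $w_i-\sigma_i$ uniformly over the left half of $I_i$. Let $x_i$ be the midpoint of $I_i$, and let $H_i$ bound the density to its left. Choose $\eta_i>0$ with
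$$\eta_iH_i\le1/Z_i,\qquad \eta_i(Z_i+1)\le|I_i|/2 .$$
Assign mass $\pi_l$ to the interval $x_i+\eta_i[l,l+1)$ for each $l$. The last of these intervals with positive mass becomes $I_{i+1}$, and its mass becomes $w_{i+1}$. Fill the others uniformly.

Since $w_{i+1}\le w_i/2$, the construction defines a probability density $f_*$ on $[0,1]$. If $\xi\sim f_*$, then $(\xi-x_i)/\eta_i$ has a density that is admissible for stage $i$, because later stages only change its shape inside one bin. Multiplying the weights by $\eta_i$ therefore realizes the models of §4.5 for stage $i$ with noise density $f_*$.

Suppose an algorithm learns with noise density $f_*$ in time $(dk/\varepsilon)^{a_0}$, for an integer $a_0$. Put $a=a_0+1$, and take the pair $(r,\theta)$ that Assumption 3.2 provides for $b=3a+1$. This pair occurs at infinitely many stages. At those stages $k/\varepsilon$ is polylogarithmic in $d$, so the algorithm eventually uses at most $d^a$ examples and steps. The distinguisher of §4.5 then contradicts Assumption 3.2. ∎
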